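# Weight Decay without Neuron Condensation: A Three-Stage Analysis of Two-Layer ReLU Networks with Several Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer ReLU network with one output, weight decay gathers the surviving neurons along a number of directions that does not grow with the width. We ask whether this remains true with a second output, and show that it does not. From large Gaussian initialization, we follow gradient flow through fitting, compression, and a third stage that ties input weights to output weights without aligning different neurons. Suppose that the inputs include a spanning set of antipodal pairs, the labels are near a generic linear map with at least two outputs, and the weight decay is small. With probability tending to one, training converges exponentially to a global minimizer whose number of directions is proportional to the width. Each final neuron is close to a fixed linear image of its initial value. No assumption is made on the trajectory. The cause is a residual correlation field with a continuum of extrema, which persists under every small change of the labels. For any three or more univariate inputs with a bias, such a field also occurs on an open set of two-dimensional labels, and condensation fails with positive probability.

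## 1 Introduction

A wide network can finish training with many neurons that compute the same feature. This effect, called condensation, lowers its effective width and was first understood for small initialization (Maennel et al., 2018; Luo et al., 2021).

Xu et al. (2026) describe how weight decay produces it from large initialization. The network first fits the data. Decay then shrinks the tangent kernel and strengthens a residual correlation field, and the isolated extrema of this field collect the neurons. Their theory concerns one output. They also report alignment in Transformer weight matrices, where a unit has many outgoing weights.

This raises a basic question. Does weight decay still condense neurons when each neuron has more than one outgoing weight?

There is a reason to expect so. On each activation cell, the field is now a matrix acting on the input weight, and neurons are drawn toward its top singular direction. Only a repeated singular value can prevent this direction from being isolated, and repeated singular values are exceptional among matrices. An exactly linear target might produce one, but a nonlinear perturbation should seemingly remove it.

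We show that training creates the repeated singular value and maintains it under perturbation of the labels. Weight decay then becomes exactly a penalty on the mismatch between each neuron's input and output weights. This penalty has no preferred direction.

**Main contributions.** For inputs that include a spanning set of antipodal pairs, we describe every neuron at every time for an open set of labels. We prove convergence to a global minimizer with order $m$ distinct directions at width $m$ (Theorem 5). The result allows changes of activation pattern, unbalanced neurons, and any Clarke subgradient. We then consider the univariate model of Xu et al. with one more output. For every choice of at least three inputs, we find an open set of labels for which all but boundedly many directions of a global minimizer can be chosen freely within an arc (Theorem 6). A second hidden layer can also prevent condensation when the final output is scalar (Proposition 7).

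## 2 Related Work

**Finitely many directions with one output.** Minimizers of the regularized scalar problem use a number of directions bounded in terms of the inputs (de Dios and Bruna, 2020; Del Grande et al., 2026). Kim et al. (2025) obtain finiteness at stationary points and construct scalar problems with nonunique minimizers. Xu et al. (2026) prove angular contraction assuming exact balance and slow drift of an extremum inside a fixed cell. We take the field, the quasi-static residual, and the division into stages from their work.

**Networks with several outputs.** Sahiner et al. (2021) express the vector problem as a convex program with a constrained nuclear norm on each cell. Our fields are dual solutions of that program. They also identify data for which the ReLU and linear problems agree. Shenouda et al. (2024) show that narrow minimizers exist and that weight decay encourages outputs to share neurons. Nakhleh et al. (2024) prove that univariate multi-output interpolants are almost always unique when the biases and a skip connection are unpenalized. These results do not determine which minimizer training reaches.

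**Linear networks and slow norm reduction.** Hyperbolic trajectories are familiar from linear networks (Saxe et al., 2014), and weight decay ties the two layers of a linear autoencoder (Kunin et al., 2019). Sign symmetry of the data has been used to compare ReLU and linear networks (Lyu et al., 2021; Zhang et al., 2025). We use these ideas for a reference trajectory, although our network must also fit nonlinear labels. The passage from fitting to norm reduction is studied by Lyu et al. (2024), Boursier et al. (2025), and Kim (2026). Our last step uses a path-length argument of the kind used in lazy training (Chizat et al., 2019).

## 3 Preliminaries

### 3.1 Basic notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. On $(\mathbb R^p)^n$ we use $\langle e,e'\rangle_n=\frac1n\sum_i e_i\cdot e_i'$ and its norm $\|\cdot\|_n$. A matrix acts on an array of vectors entry by entry. For $G\in\mathbb R^{p\times d}$, put

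$$\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

"With high probability" means with probability tending to one as $m\to\infty$, for fixed data and weight decay.

### 3.2 Network and training objective

Take distinct nonzero inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_i\in\mathbb R^p$. A neuron is $z=(a,v)\in\mathbb R^p\times\mathbb R^d$. For $\Theta=(z_k)_{k\le m}$ and $\lambda>0$, let

$$f_\Theta(x)=\sum_k a_k\operatorname{ReLU}(v_k\cdot x),\qquad \Phi(\Theta)=\|f_\Theta(X)-y\|_n^2+\frac\lambda2\|\Theta\|^2,$$

where $f_\Theta(X)=(f_\Theta(x_i))_i$. The residual is $e=f_\Theta(X)-y$. The model of Xu et al. is the case $p=1$, $x_i=(\tau_i,1)$.

We initialize $z_k(0)=\sqrt{\rho_0/m}\,\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors and $\rho_0=\rho_0(m)\to\infty$. This includes variance $m^{-2\gamma}$ for every $\gamma<1/2$. Write $\rho(t)=\rho_0\mathrm e^{-2\lambda t}$.

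A *gradient flow* is a locally absolutely continuous solution of $\dot\Theta\in-\partial\Phi(\Theta)$, with $\partial$ the Clarke subdifferential. Solutions need not be unique, and our results cover all of them.

### 3.3 The vector field of residual correlations

The *cells* are the components of the complement of the hyperplanes $x_i^\perp$. Each has an activation pattern in $\{0,1\}^n$. A *mask* $\chi$ is a convex combination of these patterns. It is *admissible* for $v$ if it uses only cells whose closures contain $v$. Define

$$M_\chi(e)=\frac1n\sum_i\chi_ie_ix_i^\top,\qquad q_e(v)=\frac1n\sum_ie_i\operatorname{ReLU}(v\cdot x_i).$$

Thus $q_e(v)=M_\chi(e)v$ for admissible $\chi$.

Let $\varphi(z)=(a\operatorname{ReLU}(v\cdot x_i))_i$, so that $\langle e,\varphi(z)\rangle_n=a\cdot q_e(v)$. The Jacobian $j_\chi(z)$ of $\varphi$ with mask $\chi$ has adjoint $j_\chi(z)^*e=\widehat{M_\chi(e)}z$. Set $J=(j_{\chi_k}(z_k))_k$ and $K=JJ^*$.

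**Proposition 1 (Gradient flow).** *Gradient flows exist for all $t\ge0$. For almost every $t$, there are admissible masks $\chi_k$ with*

$$\dot z_k=-\big(2\widehat{M_{\chi_k}(e)}+\lambda\big)z_k,\qquad \dot e=-2(K+\lambda)e-2\lambda y,\qquad \dot\Phi=-\|\dot\Theta\|^2. \tag{1}$$

Appendix A contains the derivation. Let $\mathcal F$ be the span of all $\varphi(z)$. If $e\perp\mathcal F$, then $q_e=0$, so every $M_\chi(e)$ vanishes. Hence $K$ maps into $\mathcal F$. Projecting $y$ onto $\mathcal F$ changes $\Phi$ by a constant, and we assume this has been done.

### 3.4 Neuron condensation

A neuron has amplitude $\|a_k\|\|v_k\|$ and, if $v_k\ne0$, direction $v_k/\|v_k\|$. Following Xu et al., a fixed group *condenses* if the diameter of its set of directions tends to zero as $t\to\infty$.

### 3.5 Data assumptions

Call $x_i$ *paired* if $-x_i$ is also an input. Fix $2\le p\le d$ and a matrix of rank $p$ with singular value decomposition $W=\sum_{j\le p}\sigma_ju_j\nu_j^\top$. Sections 4.1 and 4.2 assume:

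- **(A1)** The paired inputs span $\mathbb R^d$.
- **(A2)** $Wx_i$ and $Wx_l$ are linearly independent unless $x_l=\pm x_i$. Also, $\nu_1\cdot x_i\ne0$ for all $i$.

Only $d$ pairs are needed, however large $n$ is. If inputs are parallel only when antipodal, almost every $W$ satisfies (A2). Define

$$y^0=(Wx_i)_i,\qquad \varepsilon=\lambda+\|y-y^0\|_n,\qquad U_0=\sum_ju_j\nu_j^\top,\qquad S=\frac1n\sum_{i\text{ paired}}x_ix_i^\top.$$

Let $\mathsf E(G)$ be the array equal to $GS^{-1}x_i$ at paired inputs and to zero elsewhere. For $UU^\top=I_p$, set

$$\mathcal T_U=\{(a,U^\top a):a\in\mathbb R^p\},\qquad \mathcal N_U=\{\mathsf E(G):GU^\top\text{ is antisymmetric}\}.$$

We call the neurons in $\mathcal T_U$ *tied*.

**Lemma 2 (Linear fields).** *For every mask $\chi$ and every $G$,*

$$2M_\chi(\mathsf E(G))=G. \tag{2}$$

*The arrays $y^0$ and $\mathsf E(G)$ lie in $\mathcal F$, and every element of $\mathcal F^\perp$ vanishes at unpaired inputs. If $e\in\mathcal F$ is orthogonal to $\varphi(\mathcal T_{U_0})$, then $e\in\mathcal N_{U_0}$.*

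See Appendix A for the proof. In particular, projecting the labels onto $\mathcal F$ neither increases $\varepsilon$ nor changes an unpaired label.

### 3.6 Three-stage overview

1. **Stage I: Fitting.** The residual relaxes to a quasi-static reference.
2. **Stage II: Compression.** The neurons follow approximately one common linear map, so their distribution stays close to Gaussian.
3. **Stage III: Tying.** Each neuron approaches $\mathcal T_U$, while its component in $\mathcal T_U$ barely moves.

## 4 Main results

We first track the network until the scale $\rho(t)$ is small. We then show that the remaining motion is too short to condense it. Finally, we turn to inputs with a bias.

### 4.1 Stages I and II: Fitting and compression

Define

$$s_j(t)=\tfrac12\operatorname{arsinh}\frac{2\sigma_j}{\rho(t)},\qquad B(t)=\sum_js_j(t)u_j\nu_j^\top,\qquad \Gamma(t)=\exp\widehat{B(t)},\qquad \bar e(t)=-\mathsf E(\dot B(t)).$$

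**Theorem 3 (Tracking).** *For every $\rho_1\in(0,1]$ there are $C_1,\varepsilon_1>0$ with the following property. Let $\varepsilon\le\varepsilon_1$ and $\rho(T)=\rho_1$. With high probability, every gradient flow satisfies*

$$\int_0^T\|e-\bar e\|_n\,dt\le C_1\varepsilon,\qquad \|e(T)\|_n\le C_1\lambda,$$

*and, for all $k$ and $t\le T$,*

$$\big\|\sqrt{m/\rho(t)}\,z_k(t)-\Gamma(t)\xi_k\big\|\le C_1\varepsilon\|\xi_k\|. \tag{3}$$

This is proved in Appendix B. The estimate extends past the lazy regime, since $\Gamma(T)$ is far from the identity for small $\rho_1$.

The eigenvalue of $\sqrt\rho\,\Gamma$ on $(u_j,\nu_j)$ is $\big(2\sigma_j+\sqrt{\rho^2+4\sigma_j^2}\big)^{1/2}$. Its other eigenvalues lie in $(0,\sqrt\rho]$. Therefore

$$\|\sqrt\rho\,\Gamma-\Gamma_\infty\|\le\sqrt\rho,\qquad \Gamma_\infty:=\sum_j\sqrt{\sigma_j}\binom{u_j}{\nu_j}\binom{u_j}{\nu_j}^{\!\top}. \tag{4}$$

The range of $\Gamma_\infty$ is $\mathcal T_{U_0}$. The input weight of $\Gamma_\infty\xi$ is Gaussian with covariance $2(W^\top W)^{1/2}$, which has rank $p\ge2$.

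### 4.2 Stage III: Weight tying instead of condensation

Over an infinite time, even a weak nonlinear component of the labels could conceivably select a few directions. The next identity explains why it does not.

**Proposition 4 (Tying identity).** *Let $UU^\top=I_p$ and $\hat y=y-\lambda\mathsf E(U)$. Up to an additive constant, $\Phi$ equals*

$$\Psi(\Theta)=\|f_\Theta(X)-\hat y\|_n^2+\frac\lambda2\sum_k\|v_k-U^\top a_k\|^2. \tag{5}$$

Every tied network that interpolates $\hat y$ is therefore a global minimizer, however many directions it uses. For a suitable $U$, training reaches such a network.

**Theorem 5 (Convergence without condensation).** *Assume (A1) and (A2). There is $c>0$, and for every $\delta>0$ there is $\varepsilon_0>0$, such that the following holds whenever $\varepsilon\le\varepsilon_0$. With high probability, every gradient flow has these properties.*

1. *It converges to a global minimizer, at rate $O(\mathrm e^{-c\lambda t})$ as $t\to\infty$. For a matrix $U$ with $UU^\top=I_p$, the limit satisfies*
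$$v_k=U^\top a_k\ \text{ for all }k,\qquad q_e(v)=-\frac\lambda2Uv\ \text{ for all }v,$$
*and it fits every unpaired sample exactly.*

2. *For every neuron and every $t\ge0$,*
$$\big\|\sqrt m\,z_k(t)-\sqrt{\rho(t)}\,\Gamma(t)\xi_k\big\|\le\delta\sqrt{1+\rho(t)}\,\|\xi_k\|. \tag{6}$$
*In particular, $\|\sqrt m\,z_k(\infty)-\Gamma_\infty\xi_k\|\le\delta\|\xi_k\|$.*

3. *The limit has at least $cm$ distinct directions of positive amplitude. No group of more than $\delta m$ neurons condenses.*

Appendix C proves both statements. The limiting field has its maximal length $\lambda/2$ on the entire unit sphere of the row space of $U$, so no maximum is isolated. For $W=I$, most neurons end near the direction of $a_k(0)+v_k(0)$, which is uniformly distributed.

The threshold $\varepsilon_0$ does not depend on the width, and $\lambda$ may be far smaller than the nonlinear part of the labels. Rescaling gives another form of the result. Take *any* labels $y'$ and *any* $\lambda>0$. For the labels $y'+Ry^0$, substituting $\Theta=\sqrt R\,\Theta'$ and rescaling time gives labels $y^0+y'/R$ and decay $\lambda/R$. Under (A1) and (A2), adding a large enough linear component to any target therefore prevents condensation.

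### 4.3 Univariate inputs with a bias

Inputs $(\tau_i,1)$ are never paired, but the field can still have constant length on a long arc.

**Theorem 6 (Flat fields for all univariate inputs).** *Let $p=2$, $\lambda>0$, and $x_i=(\tau_i,1)$ for $n\ge3$ distinct numbers $\tau_i$. There are an open cone $\mathcal K$ of angle greater than $\pi/2$, containing $n-1$ cells, and a nonempty open set $\mathcal Y\subset(\mathbb R^2)^n$ with the following property. For each $y\in\mathcal Y$ there is $c>0$ such that, for all $m\ge2n$:*

1. *Every global minimizer fits $n-2$ samples exactly and has $\|q_e(v)\|=\frac\lambda2\|v\|$ throughout $\mathcal K$.*
2. *For any $m-2n$ directions in the cells of $\mathcal K$, some global minimizer has a neuron of amplitude $c/m$ in each of them.*
3. *With positive probability, gradient flow converges to a global minimizer with at least $m-2n$ distinct directions.*

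Minimizers can thus bend almost anywhere between all but one pair of consecutive samples. The almost sure uniqueness found by Nakhleh et al. (2024) does not carry over to this fully penalized model.

The two outputs may also be internal to a deeper network.

**Proposition 7 (Two hidden layers).** *Consider the scalar network $\alpha\cdot\operatorname{ReLU}(f_\Theta(\tau,1))$, where $\alpha\in\mathbb R^2$, with squared loss and decay on all parameters. There is a nonempty open set of four-point data sets such that the following holds for all small $\lambda$ and all even $m$. From any nondegenerate Gaussian initialization, gradient flow converges with positive probability to a local minimizer with $m$ distinct first-layer directions.*

Both proofs are in Appendix D.

## 5 Discussion

Our results do not conflict with the scalar theorems of Xu et al. With one output, each $M_\chi(e)$ has rank at most one, which is why nonzero extrema are isolated. We show that this step does not extend to several outputs, even for generic labels. Their Transformer experiments use AdamW, which we do not analyze.

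The limit in Theorem 5 is simple in another sense, because it depends on $x$ only through $Ux$. When $p<d$, a small nonlinear dependence on other coordinates is memorized at the unpaired samples by a function that ignores those coordinates.

The high-probability theorem requires antipodal pairs, and our $\varepsilon_0$ depends on the inputs and $W$ in an unquantified way. With a bias we prove failure only with positive probability, which may decay with the width. Whether it occurs there with high probability remains open.

## 6 Conclusion

A second output can change the last stage of training with weight decay. For an open set of labels, fitting and compression are followed by the tying of input and output weights. The network reaches a global minimum, but its number of directions remains proportional to its width. Norm reduction alone therefore does not explain condensation in layers with several outputs.

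## Appendix A. Neuron dynamics and linear fields

### A.1 Proof of Proposition 1

When every $v_k$ is inside a cell, $\nabla\Phi=2J^*e+\lambda\Theta$. This expression is affine in the masks. Taking convex combinations of its limits gives the first equation of (1).

The derivative of a preactivation vanishes almost everywhere on its zero set. Hence $\dot e=J\dot\Theta$ almost everywhere, for any admissible masks. Together with $J\Theta=2f_\Theta(X)$, this gives the other two equations, as in the scalar calculation of Xu et al.

Local solutions exist because $\partial\Phi$ is upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984). They extend to all times because $\Phi$ is coercive and nonincreasing along them. ∎

### A.2 Proof of Lemma 2

If $x_{i'}=-x_i$, every mask has $\chi_i+\chi_{i'}=1$. Summing over pairs gives (2). The identity

$$\varphi(z)+\varphi(-z)=(av^\top x_i)_i \tag{7}$$

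shows that $y^0\in\mathcal F$.

Let $e$ be any array orthogonal to $\varphi(\mathcal T_{U_0})$. Then

$$\sum_i(e_i\cdot a)\operatorname{ReLU}(a\cdot U_0x_i)=0\qquad\text{for all }a\in\mathbb R^p.$$

Since $W=(WW^\top)^{1/2}U_0$, assumption (A2) says that the hyperplanes $(U_0x_i)^\perp$ coincide only for antipodal inputs. Across one of them, the quadratic polynomial on the left changes by $((e_i+e_{i'})\cdot a)(a\cdot U_0x_i)$. Here $e_{i'}$ is read as zero if $i$ is unpaired. The change must vanish identically. Thus $e$ is zero at unpaired inputs and odd on pairs.

Consequently $G:=2M_\chi(e)=\frac1n\sum_ie_ix_i^\top$ does not depend on $\chi$, and $\langle e,\varphi(z)\rangle_n=\frac12a^\top Gv$. Orthogonality to $\varphi(\mathcal T_{U_0})$ makes $GU_0^\top$ antisymmetric.

This applies in particular to $e\in\mathcal F^\perp$, for which $G=0$. Then $\langle e,\mathsf E(G')\rangle_n=\operatorname{tr}(G^\top G'S^{-1})=0$ for all $G'$, so $\mathsf E(G')\in\mathcal F$. If instead $e\in\mathcal F$, then (2) gives $e-\mathsf E(G)\in\mathcal F\cap\mathcal F^\perp$. Hence $e\in\mathcal N_{U_0}$. ∎

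## Appendix B. Fitting and compression

### B.1 Kernel comparison

For square matrices $A,Q$ of size $p+d$, define

$$\bar K_Q(A)=\mathbb E\big[j(A\xi)\,Q\,j(A\xi)^*\big].$$

We use this only when each linear form $\xi\mapsto x_i\cdot(A\xi)_v$ is nonzero, where the subscript denotes the input weight. The mask is then determined almost surely.

**Lemma 8 (Kernel comparison).** *Let $\mathcal A$ be a compact set of such matrices. Then $\bar K_Q$ is continuous on $\mathcal A$. There are a constant $C$ and random variables $\eta_m\to0$ in probability with the following property. If $A\in\mathcal A$, $\|Q\|\le1$, $0\le s\le1$, and $\|\zeta_k-A\xi_k\|\le s\|\xi_k\|$ for all $k$, then for all admissible masks*

$$\Big\|\frac1m\sum_kj_{\chi_k}(\zeta_k)Qj_{\chi_k}(\zeta_k)^*-\bar K_Q(A)\Big\|\le Cs+\eta_m.$$

*Proof.* Continuity follows from dominated convergence. Each entry of the $k$th summand is $\chi_{ki}\chi_{kl}$ times a quadratic form in $\zeta_k$ with bounded coefficients. Replacing $\zeta_k$ by $A\xi_k$ in that form costs at most $Cs\|\xi_k\|^2$. Replacing the mask by that of $A\xi_k$ costs at most $C\|\xi_k\|^2$, and costs nothing unless

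$$|x_i\cdot(A\xi_k)_v|\le s\|x_i\|\|\xi_k\|\quad\text{for some }i.$$

The linear forms have norms bounded below on $\mathcal A$. Since the direction of $\xi$ is uniform and independent of its length, the expectation of $\|\xi\|^2$ on this event is at most $Cs$.

It remains to replace averages by expectations, uniformly in $A$ and $s$. The functions involved are bounded combinations of quadratic monomials times indicators of sets defined by at most two inequalities of degree at most two. These sets form a VC class, and $\|\xi\|^2$ is an integrable envelope. The uniform law of large numbers therefore applies (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). ∎

### B.2 Proof of Theorem 3

Constants in this subsection depend only on the inputs, $W$, and $\rho_1$.

**The reference.** The matrices $\Gamma$ for $\rho\in[\rho_1,\infty]$ form a compact set of invertible matrices, with $\Gamma=I$ at $\rho=\infty$. We have

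$$z\cdot j(z)^*e=2\langle e,\varphi(z)\rangle_n. \tag{8}$$

Since $\Gamma\xi$ has full support, $\bar K_I(\Gamma)$ is positive definite on $\mathcal F$. By compactness, $\bar K_I(\Gamma)\succeq\kappa$ there for some $\kappa>0$.

The upper right block of $\Gamma^2$ is $\sum_j\sinh(2s_j)u_j\nu_j^\top=2W/\rho$. By (7), $\mathbb E\varphi(\Gamma\xi)=y^0/\rho$. The matrices $\widehat{B(t)}$ commute, so (2) gives $\dot\Gamma=-2\widehat{M_\chi(\bar e)}\Gamma$ for every mask. Differentiating the expectation yields the quasi-static relation

$$\rho\,\bar K_I(\Gamma)\bar e=-\lambda y^0. \tag{9}$$

Differentiation is allowed because $\varphi$ is locally Lipschitz, with a derivative of linear growth, and is almost surely smooth at $\Gamma\xi$. From $\dot s_j=2\lambda\sigma_j(\rho^2+4\sigma_j^2)^{-1/2}$ we also obtain

$$(1+\rho)\|\bar e\|_n\le C\lambda,\qquad \|\dot{\bar e}\|_n\le C\lambda^2. \tag{10}$$

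**Individual neurons.** Put $w=e-\bar e\in\mathcal F$ and $\Delta(t)=\int_0^t\|w\|_n$. Since $\mathbb E\varphi(\xi)=0$, we have $f_{\Theta(0)}(X)/\rho_0\to0$ in probability. With high probability, therefore, $\eta_m$, $1/\rho_0$, and $\|w(0)\|_n/\rho_0$ are all at most $\lambda$. We work on this event.

A *test neuron* is a solution $z$ of the first equation in (1), using the actual residual, an arbitrary measurable mask, and an arbitrary initial value $\sqrt{\rho_0/m}\,\xi$. Actual neurons are examples. For $\zeta=\sqrt{m/\rho}\,z$,

$$\frac d{dt}(\Gamma^{-1}\zeta)=-2\,\Gamma^{-1}\widehat{M_\chi(w)}\,\Gamma\,(\Gamma^{-1}\zeta).$$

Also $\|\Gamma(0)^{-1}-I\|\le C/\rho_0$. While $\Delta\le1$, Gronwall's inequality gives

$$\|\zeta-\Gamma\xi\|\le C(\Delta+\lambda)\|\xi\|. \tag{11}$$

For a sufficiently small constant $\Delta_0$ and small $\lambda$, Lemma 8 now shows that, while $\Delta\le\Delta_0$,

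$$\|K-\rho\bar K_I(\Gamma)\|\le C\rho(\Delta+\lambda),\qquad K\succeq\kappa\rho/2\ \text{ on }\mathcal F.$$

**The residual.** Equations (1) and (9) give $\dot w=-2(K+\lambda)w+h$, where

$$h=-2(K-\rho\bar K_I(\Gamma))\bar e-2\lambda\bar e-\dot{\bar e}-2\lambda(y-y^0).$$

By (10), $\|h\|_n\le C\lambda(\Delta+\varepsilon)$. Since $\dot\rho=-2\lambda\rho$, almost everywhere

$$\frac d{dt}\frac{\|w\|_n}\rho\le-\kappa\|w\|_n+C(\Delta+\varepsilon)\frac\lambda\rho. \tag{12}$$

Integration yields

$$\kappa\Delta(t)\le\lambda+C\int_0^t(\Delta+\varepsilon)\frac\lambda\rho\,ds.$$

Although $T$ diverges with $m$, we have $\int_0^T\lambda/\rho\,dt\le1/(2\rho_1)$. Gronwall's inequality gives $\Delta\le C\varepsilon$. For small $\varepsilon$ this is less than $\Delta_0$, so the estimates hold up to $T$. Now (11) proves (3) for every test neuron.

Finally, (12) shows that $\omega=\|w\|_n/\rho$ satisfies $\dot\omega\le-\kappa\rho_1\omega+C\lambda$ and $\omega(0)\le\lambda$. Hence $\omega(T)\le C\lambda$. With (10), this bounds $e(T)$. ∎

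## Appendix C. Weight tying instead of condensation

In this appendix, $C$ and $c$ depend only on the inputs and $W$. In particular, they do not depend on $\rho_1$.

### C.1 Proof of Proposition 4 and choice of $U$

By (2), $2\lambda\langle\mathsf E(U),f_\Theta(X)\rangle_n=\lambda\sum_ka_k^\top Uv_k$. Also,

$$\|v-U^\top a\|^2=\|v\|^2+\|a\|^2-2a^\top Uv.$$

On expanding (5), the cross terms cancel. This proves Proposition 4. ∎

With the Frobenius product on matrices, $\mathsf E^*y^0=W$ and $\mathsf E^*\mathsf E(U)=US^{-1}$. Put $V(U)=\mathsf E^*y-\lambda US^{-1}$. For small $\varepsilon$, the polar map

$$U\longmapsto\big(V(U)V(U)^\top\big)^{-1/2}V(U)$$

is continuous from the unit operator ball to itself. Brouwer's theorem gives a fixed point, which we call $U$ from now on. It satisfies $UU^\top=I_p$ and $\|U-U_0\|\le C\varepsilon$. Moreover, $\mathsf E^*\hat y=HU$ for a symmetric matrix $H$. Symmetric and antisymmetric matrices are orthogonal, so

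$$\hat y\perp\mathcal N_U. \tag{13}$$

### C.2 A gradient inequality uniform in width and decay

Let $P$ be the orthogonal projection onto $\mathcal T_U$, and let $D=I-\widehat U$. The kernel of $D$ is $\mathcal T_U$, and its other eigenvalues lie in $\{1,2\}$. Put

$$r=f_\Theta(X)-\hat y,\qquad b=(I-P)\Theta,\qquad g=2J^*e+\lambda\Theta=2J^*r+\lambda Db.$$

Call $\Theta$ *$\beta$-close* if $\|\sqrt m\,z_k-\Gamma_\infty\xi_k\|\le\beta\|\xi_k\|$ for every $k$.

**Lemma 9 (Gradient inequality).** *There is $\beta>0$, depending only on the inputs and $W$, such that the following holds for $\varepsilon\le\beta$. With high probability, all $\beta$-close configurations and admissible masks satisfy*

$$\|r\|_n+\lambda\|b\|\le C\|g\|.$$

*Proof.* We work on the event $\frac1m\sum_k\|\xi_k\|^2\le2(p+d)$. Then $\|J\|\le C$ and $\|b\|\le C\beta$.

Let $P_0$ project onto $\mathcal T_{U_0}$. If $e'\in\mathcal F$ is in the kernel of $\bar K_{P_0}(\Gamma_\infty)$, then (8) makes it orthogonal to $\varphi(\mathcal T_{U_0})$. By Lemma 2, $e'=\mathsf E(G)\in\mathcal N_{U_0}$. If it is in the kernel of $\bar K_I(\Gamma_\infty)$, then in addition $\widehat G$ vanishes on $\mathcal T_{U_0}$. This forces $G^\top a=0$ for all $a$, so $e'=0$.

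The space $\mathcal N_U$ varies continuously with $U$, because $\mathsf E$ is injective and $G\mapsto GU^\top+UG^\top$ maps onto the symmetric matrices. Lemma 8 applies at $\Gamma_\infty$ since every $Wx_i\ne0$. For small $\beta$, it follows that with high probability

$$\|J^*e'\|\ge c\|e'\|_n\ \text{ on }\mathcal F,\qquad \|PJ^*e'\|\ge c\|e'\|_n\ \text{ on }\mathcal F\cap\mathcal N_U^\perp. \tag{14}$$

The first bound gives

$$\|r\|_n\le C(\|g\|+\lambda\|b\|). \tag{15}$$

Split $r=r_1+\mathsf E(G)$ with $\mathsf E(G)\in\mathcal N_U$ and $r_1\perp\mathcal N_U$. Then $\|G\|\le C\|r\|_n$, $P\widehat GP=0$, and

$$g=2J^*r_1+\widehat G\Theta+\lambda Db. \tag{16}$$

Applying $P$ gives $Pg=2PJ^*r_1+P\widehat Gb$. By (14),

$$\|r_1\|_n\le C(\|g\|+\|r\|_n\|b\|). \tag{17}$$

Next, $P\widehat GP=0$, (2), and (13) imply

$$2\langle b,\widehat G\Theta\rangle-\langle b,\widehat Gb\rangle=\langle\Theta,\widehat G\Theta\rangle=4\langle\mathsf E(G),f_\Theta(X)\rangle_n=4\|\mathsf E(G)\|_n^2\ge0.$$

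Thus $\langle b,\widehat G\Theta\rangle\ge-C\|r\|_n\|b\|^2$. Taking the inner product of (16) with $b$ gives

$$\lambda\|b\|\le\|g\|+C\|r_1\|_n+C\|r\|_n\|b\|.$$

Combining this with (15) and (17), we obtain

$$\|r\|_n+\lambda\|b\|\le C\|g\|+C\beta\|r\|_n.$$

The constants do not grow as $\beta$ decreases. For small $\beta$ the last term can be absorbed. ∎

### C.3 Proof of Theorem 5: convergence

Fix a small $\rho_1$, to be specified below. Then choose $\varepsilon_0\le\sqrt{\rho_1}$ small enough for Theorem 3, Lemma 9, and the bounds that follow. By (3) and (4), we can ensure that $\Theta(T)$ is $2\sqrt{\rho_1}$-close. Since $\|r(T)\|_n\le(C_1+C)\lambda$, we can also ensure $\|r(T)\|_n^2\le\lambda\rho_1$. Hence $\Psi(T)\le C\lambda\rho_1$.

As long as $\Theta$ remains $\beta$-close, Lemma 9 and $\lambda\le1$ give

$$\Psi\le\|r\|_n^2+\lambda\|b\|^2\le C\|g\|^2/\lambda,\qquad \dot\Psi=-\|g\|^2.$$

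Thus $\dot\Psi\le-c\lambda\Psi$ and $\frac d{dt}\sqrt\Psi\le-c\sqrt\lambda\,\|g\|$. If $\Psi$ reaches zero, the flow stops. It follows that

$$\int_T^t(\|g\|+\|r\|_n)\,ds\le C\sqrt{\Psi(T)/\lambda}\le C\sqrt{\rho_1}. \tag{18}$$

By (2), every test neuron obeys $\dot z=-\lambda Dz-2\widehat{M_\chi(r)}z$. Since $D\succeq0$, variation of constants and Gronwall's inequality give

$$\|z(t)-\mathrm e^{-\lambda D(t-T)}z(T)\|\le C\sqrt{\rho_1}\,\|z(T)\|.$$

For $s\ge0$ we also have $\|(\mathrm e^{-sD}-I)\Gamma_\infty\|\le\|(I-P)\Gamma_\infty\|\le C\varepsilon$. Using (3) at time $T$, we conclude that

$$\|\sqrt m\,z(t)-\Gamma_\infty\xi\|\le C\sqrt{\rho_1}\,\|\xi\|. \tag{19}$$

Choose $\rho_1$ with $(C+2)\sqrt{\rho_1}<\min(\beta,\delta)$. By (19), the flow cannot leave the $\beta$-close set. By (18), it has finite length and converges. The same length bound, started at time $t$, gives the exponential rate.

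The limit has $\Psi=0$. It is therefore a global minimizer, is tied, and has residual $-\lambda\mathsf E(U)$. This proves part 1. If also $C_1\varepsilon_0\le\delta$, then (3), (4), and (19) prove (6) for every test neuron.

### C.4 Proof of Theorem 5: counting directions

We may apply (6) with any smaller tolerance $\delta'$.

**Many distinct directions.** By (A2), $\nu_1$ lies in an open cell. Let $\chi$ be its pattern. Test neurons with this constant mask have the form $L(t)\xi/\sqrt m$ for one matrix $L(t)$, and (6) gives

$$\|L(t)-\sqrt\rho\,\Gamma(t)\|\le\delta'\sqrt{1+\rho}.$$

The vector $(u_1,\nu_1)$ is an eigenvector of $\sqrt\rho\,\Gamma$ with eigenvalue at least $c\sqrt{1+\rho}$. Also $\|\sqrt\rho\,\Gamma\|\le C\sqrt{1+\rho}$. Hence, for small $\delta'$, there is a ball $\mathcal O$ around $(u_1,\nu_1)$, depending only on the inputs and $W$, with the following property. For $\xi\in\mathcal O$, the input weight of $L(t)\xi$ stays in the cell and is bounded away from zero.

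An actual neuron with $\xi_k\in\mathcal O$ equals $L(t)\xi_k/\sqrt m$ until it first leaves the cell, and therefore forever. With high probability there are at least $\frac12\mathbb P(\xi\in\mathcal O)\,m$ such neurons.

Let $L_\infty$ be a subsequential limit of $L(t)$. It is within $\delta'$ of $\Gamma_\infty$, so its input-weight block has rank at least two. If several of these neurons share a final direction, their $\xi_k$ lie in the preimage of a line under this block. That preimage is a proper subspace of $\mathbb R^{p+d}$. Almost surely, any $p+d$ of the $\xi_k$ are linearly independent, so every proper subspace contains fewer than $p+d$ of them. This gives at least $cm$ distinct directions.

**No large group.** Because $p\ge2$, the direction of $(\Gamma_\infty\xi)_v$ has no atoms. Choose $\theta\in(0,1)$ so that every ball of radius $\theta$ has probability at most $\delta/4$ under this law. Call $\xi$ *good* if

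$$\delta'\|\xi\|<\frac\theta4\|(\Gamma_\infty\xi)_v\|.$$

For small $\delta'$, this has probability at least $1-\delta/4$. By (6), a good neuron has a nonzero limiting input weight, whose direction is within $\theta/2$ of that of $(\Gamma_\infty\xi_k)_v$.

The good members of a condensing group share their final direction. Their reference directions therefore lie in a ball of radius $\theta$ centered on a fixed finite $\theta/2$-net of the sphere. By the law of large numbers, with high probability each such ball contains at most $\delta m/2$ reference directions, and at most $\delta m/2$ neurons are not good. ∎

## Appendix D. Univariate inputs with a bias

We use the following consequence of the Łojasiewicz inequality (Absil and Kurdyka, 2006). Suppose an objective is analytic near a local minimizer. Then gradient flows starting sufficiently close remain in any prescribed neighborhood of it and converge to local minimizers of the same value.

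### D.1 Proof of Theorem 6

**The field.** The angles between consecutive inputs sum to less than $\pi$, so one is acute. Relabel that pair as $x_1,x_2$, and set

$$\mathcal K=\{v:v\cdot x_1>0,\ v\cdot x_2>0\}.$$

Every other input is a combination of $x_1$ and $x_2$ with coefficients of opposite signs. Its hyperplane therefore meets $\mathcal K$ in a ray. These $n-2$ distinct rays divide $\mathcal K$ into $n-1$ cells.

Let $\ell_1,\ell_2$ be the basis dual to $x_1,x_2$, so that $\ell_1\cdot\ell_2<0$. Define

$$\Pi(v)=\ell_1\operatorname{ReLU}(v\cdot x_1)+\ell_2\operatorname{ReLU}(v\cdot x_2).$$

Then $\Pi(v)=v$ on $\overline{\mathcal K}$. Expanding $v$ in the dual basis shows that $\|\Pi(v)\|<\|v\|$ elsewhere.

In this proof, let $\mathsf E(G)_i=\frac n2G\ell_i$ for $i=1,2$, and zero otherwise. Then $2q_{\mathsf E(G)}=G\Pi$. For orthogonal $U$ and $\hat y=y-\lambda\mathsf E(U)$, the expansion in Appendix C.1 shows that $\Phi$ equals a constant plus

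$$\|f_\Theta(X)-\hat y\|_n^2+\frac\lambda2\sum_k\Big(\|a_k-U\Pi(v_k)\|^2+\|v_k\|^2-\|\Pi(v_k)\|^2\Big). \tag{20}$$

This is nonnegative. It vanishes exactly when $f_\Theta(X)=\hat y$ and every neuron has $v_k\in\overline{\mathcal K}$ and $a_k=Uv_k$.

**The open set.** Let $\psi(v)=\varphi(v,v)$, and let $\mathcal H$ be the span of $\psi(v)$ over the cells of $\mathcal K$. Suppose $e\perp\mathcal H$. Comparing polynomials across each ray, as in Appendix A.2, gives $e_i=0$ for $i\ge3$. Then $e_1x_1^\top+e_2x_2^\top$ is antisymmetric, so $\dim\mathcal H^\perp\le1$.

Put $\mathsf W(y)=y_1\ell_1^\top+y_2\ell_2^\top$. Since $\mathsf W(\psi(v))=vv^\top$ on $\mathcal K$, the dimension bound shows that

$$\mathcal H=\{y:\mathsf W(y)\text{ is symmetric}\}.$$

Let $\mathcal C$ be the interior, relative to $\mathcal H$, of the convex cone generated by these $\psi(v)$. It is nonempty. It does not contain zero, because $\mathsf W$ is positive semidefinite on the cone. Define

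$$\mathcal Y=\{U(y'+\lambda\mathsf E(I)):U\text{ orthogonal},\ y'\in\mathcal C\}.$$

For such a label array $y$, the matrix $\mathsf W(y)$ is $U$ times a positive definite matrix. If $\tilde y$ is near $y$, the polar factor $\tilde U$ of $\mathsf W(\tilde y)$ is near $U$. Then $\tilde U^\top\tilde y-\lambda\mathsf E(I)$ lies in $\mathcal H$ and is near $y'$, so it lies in $\mathcal C$. Thus $\mathcal Y$ is open.

**The minimizers.** For $y\in\mathcal Y$ we have $\hat y=Uy'$. Let $o_1,\dots,o_{m-2n}$ be the prescribed unit vectors. If $c$ is small, independently of $m$ and of these vectors, then

$$y'-\frac cm\sum_k\psi(o_k)\in\mathcal C.$$

By Carathéodory's theorem, this remainder is a sum of at most $2n-1$ terms $\psi(v)$ with $v$ inside cells of $\mathcal K$. Splitting terms makes their number exactly $2n$. Take these vectors and the $\sqrt{c/m}\,o_k$ as input weights, with $a_k=Uv_k$.

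This makes (20) zero and proves part 2. Every global minimizer must then have $e=-\lambda\mathsf E(U)$, which proves part 1. Near the constructed minimizer, $\Phi$ is a polynomial. Choosing distinct $o_k$ and applying the stability result gives an open set of initial values as in part 3. That set has positive Gaussian measure. ∎

### D.2 Proof of Proposition 7

Start from the inputs $\tau=\pm3/10,\pm2/5$ with labels $|\tau|-1/4$. Freeze the activations as follows. All first-layer neurons are active on all inputs. The first unit of the second layer is active exactly on the positive inputs, and the other unit exactly on the negative inputs.

Put $V=\sum_ka_kv_k^\top$. For nearby data, the frozen loss is a uniformly strictly convex quadratic in $\operatorname{diag}(\alpha)V$. It vanishes at a matrix near

$$B_0=\begin{pmatrix}1&-1/4\\-1&-1/4\end{pmatrix}.$$

The nuclear norm satisfies $\|V\|_*\le\frac12\|\Theta\|^2$. Equality is attained by any neurons with $\sum_kv_kv_k^\top=(V^\top V)^{1/2}$ and $a_k=Uv_k$, where $U$ is the polar factor of $V$. We may therefore minimize the frozen objective over $(\alpha,V)$, with penalty $\lambda(\|V\|_*+\|\alpha\|^2/2)$. By sign symmetry, take $\alpha\ge0$.

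Comparison with exact interpolants shows that these minimizers are bounded. It also shows that, as $\lambda\to0$ and the data approach the base data, they accumulate only at minimizers of $\|V\|_*+\|\alpha\|^2/2$ subject to $\operatorname{diag}(\alpha)V=B_0$. Under this constraint,

$$\|V\|_*^2=\operatorname{tr}(V^\top V)+2|\det V|=\frac{17}{16}\big(\alpha_1^{-2}+\alpha_2^{-2}\big)+\frac1{\alpha_1\alpha_2}.$$

Replacing unequal $\alpha_1,\alpha_2$ by their geometric mean strictly lowers the cost. Hence the limiting $V$ is a positive multiple of $B_0$, and $(V^\top V)^{1/4}$ is a positive multiple of $\operatorname{diag}(1,1/2)$.

For nearby data and small $\lambda$, take a minimizer $(\alpha,V)$ and set

$$v_k=\sqrt{2/m}\,(V^\top V)^{1/4}o_k,\qquad a_k=Uv_k.$$

Here the $o_k$ run through $m/2$ different orthonormal bases close to $(\pm1,1)/\sqrt2$. The $m$ directions are distinct and close to those of $(\pm1,1/2)$, so all neurons are strictly active on the inputs. The second-layer preactivations are close to a positive multiple of $(\tau-1/4,-\tau-1/4)$, so they strictly have the frozen signs.

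The true and frozen objectives thus agree near this point. It is a local minimizer at which the objective is analytic, and the stability result completes the proof. ∎
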